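\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\ag}{\operatorname{ag}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\head}[1]{\medskip\noindent\emph{\underline{#1}}:}

\title{Fractional Graph Capacity Beyond the Plotkin Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $\gamma$-fractional capacity of a graph in the limit of long codes, where confusable codewords must differ in more than a fraction $\gamma$ of their entries. For a graph with $n$ vertices and Shannon capacity $\Theta$, Ganesan proved the upper bound $\Theta(n/\Theta)^{1-\gamma}$ and a lower bound in terms of the degrees. We first improve both bounds strictly, for every connected non-complete graph and every $0<\gamma<1$. We then show that the exponent $1-\gamma$ is optimal up to a polylogarithmic factor: there are explicit graphs, the smallest on $243$ vertices, whose fractional capacity is at least $\Theta(n/\Theta)^{c(1-\gamma)/\ln^3(e/(1-\gamma))}$ for all $0<\gamma<1$, where $c>0$ is an absolute constant. These graphs obey no Plotkin bound, although their Shannon capacity equals their Lov\'asz number. Finally, we determine exactly which vertex-transitive graphs with independence number $\alpha$ have fractional capacity $\alpha$ at $\gamma=1-\alpha/n$.

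\vspace{0.1in}\noindent\textbf{Key words:} Fractional graph capacity, Shannon capacity, Plotkin point, Lov\'asz number.
\end{abstract}

\section{Introduction}\label{sec_intro}
The Shannon capacity $\Theta(G)$ of a confusion graph $G$~\cite{shannon} governs error-free communication when every transmitted symbol may be corrupted. If only a fraction $\gamma$ of the symbols can be corrupted, larger codes may be available, and their growth rate is the fractional capacity of $G$. We ask how large the gain can be, and whether it must disappear before $\gamma$ reaches one. The two subsections below describe earlier work on these questions and our answers.

\subsection*{Bounds for Arbitrary Graphs}
Write $\Lambda_\gamma(G)$ for the fractional capacity in the limit of long codes (Definition~\ref{def_cap}). For a connected graph with $n$ vertices and average degree $d_{av}$, the main result of Ganesan~\cite[Theorem 2]{ganesan} gives
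\begin{equation}\label{old}
n\,f(\gamma,d_{av})\le\Lambda_\gamma(G)\le\Theta(G)\left(\frac{n}{\Theta(G)}\right)^{1-\gamma},
\end{equation}
where $f$ is the Gilbert-Varshamov function in~(\ref{f_def}). The same quantity was studied earlier by Dalai and Polyanskiy~\cite{dp} and by Cullina, Dalai and Polyanskiy~\cite{cdp}. The latter paper proves that
\begin{equation}\label{cdp_low}
\Lambda_\gamma(G)\ge n\,f(\gamma,\chi_f-1),
\end{equation}
where $\chi_f$ is the fractional chromatic number. For graphs that are both vertex- and edge-transitive, it also gives a linear programming upper bound in terms of the Lov\'asz number $\vartheta(G)$~\cite{lovasz}.

In Theorem~\ref{thm_gen} we obtain a lower bound that contains both lower bounds above, and two upper bounds in terms of $\Theta(G)$ itself. Both sides of~(\ref{old}) are improved strictly for every connected non-complete graph and every $0<\gamma<1$.

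\subsection*{The Plotkin Point}
The upper bound in~(\ref{old}) exceeds $\Theta(G)$ for all $\gamma<1$. For ordinary codes this is far from the truth, since the Plotkin bound gives $\Lambda_\gamma(K_n)=\Theta(K_n)$ as soon as $\gamma\ge1-1/n$. Following~\cite{cdp}, the value of $\gamma$ at which $\Lambda_\gamma(G)$ falls to $\Theta(G)$ is called the \emph{Plotkin point} of $G$. It follows from~\cite[Proposition 3]{dp} that this point is at most $1-1/n$ whenever $\Theta(G)$ equals Szegedy's variant~\cite{szegedy} of the Lov\'asz number. In~\cite{cdp} it is shown to be $1-\alpha(G)/n$ for vertex- and edge-transitive graphs whose independence number $\alpha(G)$ equals $\vartheta(G)$.

Our main result, Theorem~\ref{thm_main}, shows that there is no Plotkin bound for graphs in general. We construct vertex-transitive graphs with $\alpha=\Theta=\vartheta$ for which
\[
\frac{c\,(1-\gamma)}{\ln^3\frac{e}{1-\gamma}}\;\le\;\frac{\ln(\Lambda_\gamma/\Theta)}{\ln(n/\Theta)}\;<\;1-\gamma
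\qquad\text{for all }0<\gamma<1,
\]
where $c>0$ is an absolute constant. Thus a single graph on $243$ vertices attains the exponent $1-\gamma$ in~(\ref{old}) up to a polylogarithmic factor as $\gamma\to1$. To our knowledge, no graph with Plotkin point one was known before. In Theorem~\ref{thm_dich} we show that a vertex-transitive graph meets~(\ref{cdp_low}) at $\gamma=1-\alpha(G)/n$ if and only if its vector chromatic number equals $\chi_f$.

The general bounds are proved in Section~\ref{sec_gen}. Section~\ref{sec_main} constructs the graphs with Plotkin point one, and Section~\ref{sec_vt} treats arbitrary vertex-transitive graphs.

\section{Bounds for the Fractional Graph Capacity}\label{sec_gen}
Let $G=(V,E)$ be a graph with $n$ vertices and at least one edge. Two vertices are \emph{confusable} if they are equal or adjacent. Two words in $V^r$ are confusable if their entries are confusable in every position. We write $\ag(x,y)$ for the number of positions in which the words $x$ and $y$ agree.

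The strong power $G(r)$ joins all pairs of distinct confusable words, and
\[
\Theta(G)=\sup_r\alpha(G(r))^{1/r}=\lim_{r\to\infty}\alpha(G(r))^{1/r}.
\]
For real $d\ge0$, the subgraph $G(r,d)$ retains the edges between words that differ in at most $d$ positions.

\begin{definition}\label{def_cap}
For $0<\gamma\le1$, the asymptotic $\gamma$-fractional capacity and the Plotkin point of $G$ are
\[
\Lambda_\gamma(G):=\limsup_{r\to\infty}\alpha(G(r,\gamma r))^{1/r},\qquad
\gamma_P(G):=\inf\{\gamma:\Lambda_\gamma(G)=\Theta(G)\}.
\]
\end{definition}
The function $\Lambda_\gamma(G)$ is non-increasing in $\gamma$, and $\Lambda_1(G)=\Theta(G)$. Its logarithm is the rate function of~\cite{cdp,dp}.

The quantity $\Theta_\gamma(G)$ of~\cite{ganesan} has a supremum in place of the limit superior, with $\gamma r$ treated as an integer. Shortening gives $\alpha(G(r+1,d))\le n\,\alpha(G(r,d))$, so $\Lambda_\gamma\le\Theta_\gamma$ and all our lower bounds hold for $\Theta_\gamma$ too. Our upper bounds concern $\Lambda_\gamma$ only. This restriction is necessary: for $K_n$ and $\gamma=1/r$, the single parity check code of length $r$ already attains the right side of~(\ref{old}).

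With $H$ denoting the binary entropy function, for $x>0$ we set
\begin{equation}\label{f_def}
f(\gamma,x):=\max_{0<z\le1}\frac{z^\gamma}{1+zx}=
\begin{cases}
2^{-H(\gamma)}x^{-\gamma}&\text{if }\gamma<\frac{x}{x+1},\\[2pt]
(x+1)^{-1}&\text{otherwise}.
\end{cases}
\end{equation}
This exceeds $(x+1)^{-1}$ exactly when $\gamma<\frac{x}{x+1}$. It is strictly decreasing in $x$, so the left side of~(\ref{old}) is the largest of the three lower bounds stated in~\cite{ganesan}. Recall also that $\chi_f=\chi_f(G)$ is the least number for which some random stable set contains each vertex with probability exactly $1/\chi_f$.

\begin{theorem}\label{thm_gen}
Let $G$ be a graph with $n$ vertices and at least one edge, let $\Theta=\Theta(G)$ and let $0<\gamma<1$.

\smallskip\noindent$(a)$ Let $\J$ be any random stable set of $G$ and put $a_v=\Prob(v\in\J)$. For every $0<z\le1$,
\begin{equation}\label{new_low}
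\Lambda_\gamma(G)\ge z^\gamma\sum_{v\in V}\frac{a_v}{a_v+z(1-a_v)}.
\end{equation}
The supremum of the right side over $\J$ and $z$ is at least $nf(\gamma,d_{av})$, and strictly larger if $G$ is connected and not complete. It is also at least $nf(\gamma,\chi_f-1)$, and strictly larger if $\alpha(G)>n/\chi_f$.

\smallskip\noindent$(b)$ Put $\rho=n/\Theta$, $b_0=\frac{(\rho-1)(1-\gamma)}{2\rho^3}$ and $b=\min\left(b_0,\frac\gamma2\right)$. Then $b>0$ and
\begin{equation}\label{new_up}
\Lambda_\gamma(G)\le\Theta\left(\frac n\Theta\right)^{1-\gamma}\left(\frac{b}{e\,b_0}\right)^{b}<\Theta\left(\frac n\Theta\right)^{1-\gamma}.
\end{equation}

\noindent$(c)$ If $\gamma>2/\chi_f$, then $\Lambda_\gamma(G)\le\Theta\cdot(\chi_f-1)^{1-\gamma}$.
\end{theorem}

\head{Remark 1} For fixed $G$ and $\gamma\to0$, parts $(a)$ and $(b)$ give
\[
\left(\tfrac12-o(1)\right)\gamma\ln\tfrac1\gamma\le\ln\frac{n}{\Lambda_\gamma(G)}\le(1+o(1))\,\gamma\ln\tfrac1\gamma.
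\]
So the redundancy is determined up to a factor of two, whereas the two sides of~(\ref{old}) leave an unbounded factor.

\head{Remark 2} If $\chi_f=n/\Theta$, then for $\gamma>2\Theta/n$ part $(c)$ lowers the bound $\Theta^\gamma n^{1-\gamma}$ in~(\ref{old}) to $\Theta^\gamma(n-\Theta)^{1-\gamma}$. The linear programming bound of~\cite{cdp} can be stronger where it applies. It is never below $\vartheta(G)$, however, so~(\ref{new_up}) is better near $\gamma=1$ whenever $\Theta(G)<\vartheta(G)$.

\subsection*{Proof of Theorem~\ref{thm_gen}}
For $(a)$ we apply the selection argument of~\cite[Proposition 1]{cdp} to products of random stable sets. For $(b)$ we combine the Singleton argument of~\cite{ganesan} with sphere packing along a matching. For $(c)$ we adapt the anticodes that are optimal in Hamming space~\cite{ak}.

\medskip\noindent\emph{Proof of $(a)$}: Let $\J_{k,i}$, for $k\ge1$ and $1\le i\le r$, be independent copies of $\J$. For $x\in V^r$, let $m_k(x)$ count the positions $i$ with $x_i\notin\J_{k,i}$, and let $k(x)$ be the first $k$ with $m_k(x)\le\gamma r$. Put $x$ into $\C$ if $k(x)$ exists and $m_{k(x)}(x)=0$.

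Suppose $x,y\in\C$ differ in at most $\gamma r$ positions. Then $m_{k(x)}(y)\le\gamma r$, so $k(y)\le k(x)$, and by symmetry $k(x)=k(y)=k$. Both words lie in $\prod_i\J_{k,i}$, which is stable in $G(r)$. Hence $\C$ is stable in $G(r,\gamma r)$. If all $a_{x_i}$ are positive, Markov's inequality for $z^{m_1(x)}$ gives
\[
\Prob(x\in\C)=\frac{\Prob(m_1(x)=0)}{\Prob(m_1(x)\le\gamma r)}\ge z^{\gamma r}\prod_{i=1}^r\frac{a_{x_i}}{a_{x_i}+z(1-a_{x_i})}.
\]
Summing over $x$ shows that, for every $r$, the number $\alpha(G(r,\gamma r))^{1/r}$ is at least the right side of~(\ref{new_low}).

The choice $a_v=1/\chi_f$, with the best $z$, gives $nf(\gamma,\chi_f-1)$. Keep this $z$ and replace $\J$ by a maximum stable set with probability $\varepsilon$. The derivative of the bound at $\varepsilon=0$ is a positive multiple of $\alpha(G)-n/\chi_f$, which proves the comparison with $nf(\gamma,\chi_f-1)$.

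Next let $\J$ be the Caro-Wei set~\cite{as}, consisting of the vertices that precede all their neighbours in a uniformly random ordering. Then $a_v=1/(d_v+1)$, where $d_v$ is the degree of $v$, and the bound equals $z^\gamma\sum_v(1+zd_v)^{-1}$. For the best $z$, strict convexity shows that this is at least $nf(\gamma,d_{av})$, and strictly larger unless $G$ is regular. If $G$ is regular, connected and not complete, then $\chi_f-1<d_{av}$ by Brooks' theorem and the fact that odd cycles of length at least five have $\chi_f\le5/2$. In that case $nf(\gamma,\chi_f-1)>nf(\gamma,d_{av})$.\qed

\medskip\noindent\emph{Proof of $(b)$}: Since $G$ is covered by $n-1$ cliques, $\Theta\le n-1$ and so $b>0$. Let $\C$ be stable in $G(r,\gamma r)$ and set
\[
d=\lfloor\gamma r\rfloor,\qquad j=\lfloor br\rfloor,\qquad s=r-d+2j\le r.
\]
Fix a maximal matching of $G$ and let $m$ be the number of matched vertices. The unmatched vertices form a stable set, so $m\ge n-\Theta$ and $n/m\le\rho/(\rho-1)$.

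For $x\in V^s$, let $w(x)$ be the number of matched entries of $x$. Let $B(x)$ be the set of words obtained by replacing at most $j$ of these entries by their partners. If $y\in B(x)$, then $x\in B(y)$ and $\#B(y)=\#B(x)$. Hence the weights $1/\#B(x)$ of the sets $B(x)$ containing any given word add up to one.

Any two words of $B(x)$ are confusable and differ in at most $2j$ positions. Therefore distinct codewords with prefixes in $B(x)$ have non-confusable suffixes of length $d-2j$, and there are at most $\Theta^{d-2j}$ such codewords. It follows that
\[
\#\C\le\Theta^{d-2j}\sum_{x\in V^s}\frac1{\#B(x)}.
\]
With $w=w(x)$ we have $\binom{w+j}{j}=\sum_{i\le j}\binom wi\binom ji\le2^j\,\#B(x)$. The identity $\binom sw\big/\binom{w+j}j=\binom{s+j}{w+j}\big/\binom{s+j}j$ now yields
\[
\sum_{x\in V^s}\frac1{\#B(x)}\le\frac{2^j}{\binom{s+j}j}\sum_{w=0}^s\binom{s+j}{w+j}m^w(n-m)^{s-w}\le\frac{2^j\,n^{s+j}}{m^j\binom{s+j}j}.
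\]
Since $\binom{s+j}j\ge((1-\gamma)r)^j/j!$, we obtain
\[
\#\C\le\Theta^dn^{r-d}\,\frac{j!}{(b_0r)^j}.
\]
Stirling's formula gives the first inequality in~(\ref{new_up}). The second holds because $0<b\le b_0$.\qed

\medskip\noindent\emph{Proof of $(c)$}: Let $\C$ be stable in $G(r,\gamma r)$ and put $t=r-\lfloor\gamma r\rfloor$, so that distinct confusable codewords agree in fewer than $t$ positions. The hypothesis implies that $\chi_f>2$ and that $s:=\lfloor t\chi_f/(\chi_f-2)\rfloor\le r$ for large $r$.

Take independent random stable sets $\J_1,\dots,\J_s$, each containing every vertex with probability $1/\chi_f$. Let $\C'$ consist of the $x\in\C$ such that $x_i\in\J_i$ for at least $(s+t)/2$ indices $i\le s$. For $x,y\in\C'$ there are at least $t$ indices with $x_i,y_i\in\J_i$. If $x$ and $y$ are confusable, they agree at all these indices, and so $x=y$. Thus $\C'$ is stable in $G(r)$, and taking expectations gives
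\[
\#\C\cdot\Prob\left(\mathrm{Bin}(s,1/\chi_f)\ge\tfrac{s+t}2\right)\le\Theta^r.
\]
As $\frac{s+t}{2s}\to1-\frac1{\chi_f}$, Stirling's formula shows that the probability equals
\[
\exp\left(-s\left(1-\tfrac2{\chi_f}\right)\ln(\chi_f-1)+o(r)\right)=(\chi_f-1)^{-(1-\gamma)r}e^{o(r)}.
\]
This proves $(c)$.\qed

\section{Graphs with Plotkin Point One}\label{sec_main}
For an integer $q\ge3$, let $G_q$ be the graph on $V=\mathbb Z_q^2\times\mathbb Z_q^3$ in which
\begin{equation}\label{gq_def}
(x,u)\text{ is adjacent to }(y,v)\iff x\ne y\ \text{ and }\ \ag(u,v)\le\ag(x,y).
\end{equation}
We call $x$ the \emph{input} and $u$ the \emph{output} of the vertex $(x,u)$. The graph $G_q$ is a Cayley graph on $n=q^5$ vertices, so it is vertex-transitive. It is connected, because any two vertices have a common neighbour that differs from both in all five entries.

\begin{theorem}\label{thm_main}
There is an absolute constant $c>0$ such that the following holds for every $q\ge3$. The graph $G_q$ has $\alpha(G_q)=\Theta(G_q)=\vartheta(G_q)=q^3$. With $n=q^5$ and $\Theta=q^3$, for every $0<\gamma<1$ we have
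\begin{equation}\label{main_bd}
\Theta\left(\frac n\Theta\right)^{c(1-\gamma)/\ln^3\frac e{1-\gamma}}\le\Lambda_\gamma(G_q)<\Theta\left(\frac n\Theta\right)^{1-\gamma}.
\end{equation}
In particular, $\gamma_P(G_q)=1$.
\end{theorem}

\head{Remark 3} The graph $G_3$ has $243$ vertices and Shannon capacity $27$. For $\gamma\ge8/9$, the lower bounds in~(\ref{old}) and~(\ref{cdp_low}) are at most $27$, while~(\ref{main_bd}) exceeds $27$ for all $\gamma<1$. The theorem also shows that the exponent $1-\gamma$ in~(\ref{old}) cannot be replaced by $C(1-\gamma)^{1+\delta}$ for any $\delta>0$, even if $C$ depends on the graph. We do not know whether the logarithmic factor in~(\ref{main_bd}) is necessary. The value of $c$ given by the proof is very small.

\head{Remark 4} Let $F$ be any graph with $\Theta(F)=\vartheta(F)$, such as a perfect graph or the pentagon. Since $\vartheta$ is multiplicative~\cite{lovasz}, the strong product $F\boxtimes G_q$ has capacity $\Theta(F)q^3$. Products of codes give $\Lambda_\gamma(F\boxtimes G_q)\ge\Theta(F)\Lambda_\gamma(G_q)$, so $F\boxtimes G_q$ also has Plotkin point one.

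\head{Remark 5} Graphs whose vertices are input-output pairs are familiar from quantum homomorphisms~\cite{mr}. Semidefinite relaxations of homomorphisms that allow negative entries appear in~\cite{beigi,cubitt}, and the matrix in Step 1 below is a certificate of this kind. Its negative entries are what allow $G_q$ to escape the Plotkin bound of~\cite{dp}.

\subsection*{Proof of Theorem~\ref{thm_main}}
The upper bound is Theorem~\ref{thm_gen}$(b)$. The idea behind the lower bound is that a vertex of $G_q$ turns two symbols into three without creating a new agreement, unless both input symbols agree. Feeding outputs back as inputs therefore lengthens the codewords while the number of agreements grows slowly.

There are five steps. In the first we compute the capacity, and in the second we describe the feeding operation. In the third we build a starting code with few agreements. In the fourth we control the growth of agreements, and in the fifth we assemble the code.

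\head{Step 1 (Computing the capacity)} The vertices with a given input form a stable set, so $\alpha(G_q)\ge q^3$. For the converse put $s=q-1$ and $\theta=1/s\le1/2$. Let $P$ be the $q\times q$ matrix with zeros on the diagonal and $\theta$ elsewhere. Define
\[
\begin{aligned}
D_0&=s^2\,P\otimes P,&\qquad B_0&=P\otimes P\otimes P,\\
D_1&=s\,(I\otimes P+P\otimes I),&B_1&=\tfrac12\left(I\otimes P\otimes P+P\otimes I\otimes P+P\otimes P\otimes I-B_0\right),
\end{aligned}
\]
and let
\[
M=I+D_1\otimes B_1+D_0\otimes B_0.
\]
For $k=0,1$, the matrix $D_k$ is the indicator of $\ag(x,y)=k$, and $B_k(u,v)=0$ unless $\ag(u,v)\le k$. So $M$ is symmetric, has unit diagonal and vanishes on non-confusable pairs.

The eigenvalues of $P$ are $1$, on the constant vectors, and $-\theta$. Consider a tensor product of five eigenvectors of $P$, in which $i$ of the first two factors and $j$ of the last three have eigenvalue $-\theta$. Such products span $\mathbb R^V$. For $i=0,1,2$, the eigenvalues of $(D_1,D_0)$ are
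\[
(2s,s^2),\qquad(s-1,-s),\qquad(-2,1).
\]
For $j=0,1,2,3$, those of $(B_1,B_0)$ are
\[
(1,1),\qquad\left(\tfrac{1-\theta}2,-\theta\right),\qquad(-\theta,\theta^2),\qquad\left(\tfrac{3\theta^2+\theta^3}2,-\theta^3\right).
\]
The eigenvalues of $M$ are therefore $(1+\theta)^2$ times the entries of the table
\[
\begin{array}{c|cccc}
&j=0&j=1&j=2&j=3\\\hline
i=0&s^2&0&0&1\\
i=1&0&s/2&0&1-\theta/2\\
i=2&0&0&1&1-2\theta
\end{array}
\]
Hence $M$ is positive semidefinite, and its eigenvalue on the constant vectors is $q^2$. If $g$ is the indicator vector of a stable set $\mathcal S$ of $G_q(r)$, then
\[
\#\mathcal S=g^TM^{\otimes r}g\ge q^{2r}\,\frac{(\#\mathcal S)^2}{q^{5r}}.
\]
Thus $\#\mathcal S\le q^{3r}$ and $\alpha(G_q)=\Theta(G_q)=q^3$.

The Lov\'asz number is the minimum of $\max_vT(v,v)$ over symmetric matrices $T\succeq\mathbf 1\mathbf 1^T$ that vanish on non-confusable pairs (see~\cite{dp,lovasz}). Taking $T=q^3M$ and using $\vartheta\ge\alpha$ gives $\vartheta(G_q)=q^3$.

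\head{Step 2 (Extending a labelled code)} A \emph{labelled code} of length $r\ge0$ and width $N$ is a nonempty set $\C\subseteq V^r\times\mathbb Z_q^N$. An element $(\mathbf c,w)$ has \emph{word} $\mathbf c$ and \emph{label} $w$. The \emph{surplus} of $\C$ is $\ln(\#\C/q^{3r})$. Two distinct elements $(\mathbf c,w)$ and $(\mathbf c',w')$ are \emph{in conflict} if their words are confusable, which is always the case when $r=0$. The \emph{agreement set} of the conflict is $\{i:w_i=w'_i\}$.

Let $\pi$ be a list of $\ell$ ordered pairs from $[N]=\{1,\dots,N\}$ in which every index occurs. We define the \emph{extension} of $\C$ along $\pi$ as follows. Take $(\mathbf c,w)\in\C$. For each pair $(i,i')$ of $\pi$, choose any $u\in\mathbb Z_q^3$ and append the vertex $((w_i,w_{i'}),u)$ to $\mathbf c$. The new label is the concatenation of the $\ell$ chosen outputs. The extension consists of all elements obtained in this way, and it has length $r+\ell$ and width $3\ell$.

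The new word determines both the parent $(\mathbf c,w)$ and the new label. So distinct elements of the extension have distinct words. Each parent has $q^{3\ell}$ children, so the surplus is unchanged.

Suppose two elements of the extension are in conflict. By~(\ref{gq_def}), confusable vertices with the same input are equal. The two parents are therefore distinct, and they are in conflict too. Let $T$ be their agreement set. For each pair $(i,i')$ of $\pi$, (\ref{gq_def}) gives the following rule.
\begin{itemize}
\item[$(*)$] If both $i$ and $i'$ lie in $T$, then the two appended vertices are equal. Otherwise they are different. Their outputs then agree in at most one position if exactly one of $i,i'$ lies in $T$, and in no position if neither does.
\end{itemize}

\head{Step 3 (A starting code)} Fix an absolute constant $0<\eta<1/4$ so small that
\begin{equation}\label{eta_def}
H(2\eta)+120\eta\le60e^{-60}.
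\end{equation}
We claim that there is an integer $K$, depending only on $\eta$, with the following property. For every $m\ge1$ there is a labelled code $\C_0$ of width $N_0=Km$, length $r_0\le N_0$ and surplus at least $m\ln q$, all of whose agreement sets have size at most $2\eta N_0$.

Let $k=\lceil2/\eta\rceil$ and split each string in $\mathbb Z_q^{km}$ into $m$ blocks of size $k$. At most $2^mq^{k(1-\eta)m}$ strings coincide with a given string in $\eta m$ or more blocks. Greedy selection therefore gives at least $q^{k\eta m}2^{-m}\ge q^m$ strings, any two of which coincide in fewer than $\eta m$ blocks. We regard them as a labelled code of length zero.

Extend this code along all ordered pairs $(i,i')$ lying in a common block, including those with $i=i'$. A block of size $k'$ gives rise to a block of size $3k'^2$ in the new label. Suppose the agreement set of two parents occupies a fraction $\phi$ of a block. By $(*)$, the agreement set of any two of their children that are in conflict occupies at most the fraction
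\[
\frac{2\phi(1-\phi)+3\phi^2}3=\phi\cdot\frac{2+\phi}3
\]
of the new block.

Now repeat this operation. In a block where the two original strings differ we start from $\phi\le1-1/k$, so each extension multiplies $\phi$ by at most $1-\frac1{3k}$. After a number of extensions depending only on $\eta$, we have $\phi\le\eta$ in all such blocks. Fewer than $\eta m$ blocks remain, so every agreement set occupies at most a fraction $2\eta$ of the label.

Let $K$ be the final block size. Each extension at least triples the width and adds one third of the new width to the length. Hence $r_0\le N_0$, and the claim is proved.

\head{Step 4 (Controlling the agreements)} From now on we extend along perfect matchings of $[N]$, with the pairs ordered arbitrarily. Such an extension adds $N/2$ to the length and has width $N'=3N/2$, with three positions for each pair.

For a matching $\pi$ and a set $S\subseteq[N]$, let $b(S)$ be the number of pairs of $\pi$ contained in $S$. A \emph{successor} of $S$ is a subset of $[N']$ consisting of all three positions of each pair contained in $S$, together with exactly one position of each pair that meets $S$ once. So $S$ has $3^{\#S-2b(S)}$ successors, each of size $\#S+b(S)$.

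For real $0<t<N$, call a family $\F$ of subsets of $[N]$ \emph{$t$-thin} if
\[
\sum_{S\in\F}\left(\frac Nt\right)^{\#S-t}\le1.
\]
Every member of a $t$-thin family has size at most $t$.

\begin{lemma}\label{lem_thin}
Let $N$ be even, let $\F$ be a $t$-thin family of subsets of $[N]$, and suppose that $L:=\ln(N/t)\ge60$. Put $t'=\frac{tL}{L-9/8}$ and $L'=\ln(N'/t')$. Then for some perfect matching, the successors of the members of $\F$ form a $t'$-thin family of subsets of $[N']$. Moreover,
\begin{equation}\label{l_step}
L+0.385\le L'\le L+0.41\qquad\text{and}\qquad\frac{t'}t\le\left(\frac{L'}L\right)^3.
\end{equation}
\end{lemma}

\begin{proof}
Since $L\ge60$, we have $1\le t'/t\le1+1.15/L\le1.02$. The bounds on $L'=L+\ln\frac32-\ln\frac{t'}t$ follow, and then $(L'/L)^3\ge1+1.155/L\ge t'/t$.

Choose the matching uniformly at random, and fix $S\in\F$ of size $s\le t$. The number $b=b(S)$ has the same law as for a fixed matching and a uniformly random set of size $s$. Hence
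\[
\E\binom bk\le\binom{N/2}k\left(\frac sN\right)^{2k}\le\frac1{k!}\left(\frac{s^2}{2N}\right)^k\qquad\text{for all }k\ge0.
\]
Put $\mu=e^{L-9/8}$, so that $\mu s/N\le e^{-9/8}<1/3$. Then
\[
\E\left(\frac\mu9\right)^b\le\E\left(1+\frac\mu9\right)^b\le\exp\left(\frac{\mu s^2}{18N}\right)\le e^{s/54}.
\]
Summing over the successors $S'$ of $S$ and using $\ln3+\frac1{54}<\frac98$, we get
\[
\E\sum_{S'}\mu^{\#S'}=(3\mu)^s\,\E\left(\frac\mu9\right)^b\le e^{Ls}.
\]
By thinness, $\sum_{S\in\F}e^{L\#S}\le e^{Lt}=\mu^{t'}$. So for some matching, the family $\F'$ of all successors satisfies $\sum_{S'\in\F'}\mu^{\#S'-t'}\le1$. As $\mu>1$, no exponent in this sum is positive. The inequality therefore remains true when $\mu$ is replaced by the larger number $e^{L'}=N'/t'$.
\end{proof}

\head{Step 5 (Assembling the code)} Let $\F_0$ be the family of all subsets of $[N_0]$ of size at most $2\eta N_0$, and put $L_0=60$ and $t_0=e^{-60}N_0$. Since $\#\F_0\le2^{H(2\eta)N_0}$, condition~(\ref{eta_def}) shows that $\F_0$ is $t_0$-thin.

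In Lemma~\ref{lem_thin}, $L'$ is a function of $L$ alone. Iterating it gives a sequence $L_0,L_1,\dots$ that does not depend on $m$ or $q$. Put $\varepsilon=1-\gamma$ and let $h\ge1$ be the first index with $L_h\ge62+\ln(1/\varepsilon)$. By~(\ref{l_step}), such an index exists and
\begin{equation}\label{lh_bd}
L_h\le63+\ln\frac1\varepsilon\le63\ln\frac e\varepsilon.
\end{equation}

Let $m$ be a multiple of $2^h$, so that $N_j=(3/2)^jN_0$ is even for $j<h$. Apply Lemma~\ref{lem_thin} $h$ times, and extend $\C_0$ along the resulting matchings. For $0\le j\le h$ this gives a labelled code $\C_j$ of width $N_j$ and a $t_j$-thin family $\F_j$, where $t_j=e^{-L_j}N_j$. By~(\ref{l_step}),
\begin{equation}\label{th_bd}
t_0\le t_h\le t_0\,(L_h/60)^3.
\end{equation}
The code $\C_h$ has surplus at least $m\ln q$. Its length $r=r_0+N_h-N_0$ satisfies $N_h/3\le r\le N_h$.

Consider two elements of $\C_h$ that are in conflict, and let $T_j$ be the agreement set of their ancestors in $\C_j$. Set $S_0=T_0$, which lies in $\F_0$ by Step 3. If $T_j\subseteq S_j\in\F_j$, then by $(*)$ the set $T_{j+1}$ is contained in some successor $S_{j+1}\in\F_{j+1}$ of $S_j$. Again by $(*)$, among the positions appended at this stage the two words agree in exactly
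\[
b(T_j)\le b(S_j)=\#S_{j+1}-\#S_j
\]
places. Adding over $j$, the total number of positions in which the two words agree is at most
\[
r_0+\#S_h\le N_0+t_h\le(e^{60}+1)\,t_h\le3(e^{60}+1)e^{-L_h}\,r<\varepsilon r.
\]
The words of $\C_h$, which are all distinct, therefore form a stable set of $G_q(r,\gamma r)$.

By~(\ref{lh_bd}) and~(\ref{th_bd}), the surplus of $\C_h$ divided by its length is at least
\[
\frac{m\ln q}{N_h}=\frac{\ln q}K\cdot e^{60-L_h}\cdot\frac{t_0}{t_h}\ge\frac{\ln q}K\cdot\frac\varepsilon{e^3}\left(\frac{60}{63\ln(e/\varepsilon)}\right)^3.
\]
The right side does not depend on $m$, and $r\to\infty$ as $m\to\infty$. Since $\ln(n/\Theta)=2\ln q$, this proves~(\ref{main_bd}) with $c=\frac1{2K}\left(\frac{60}{63e}\right)^3$.\qed

\section{The Plotkin Point of Vertex-Transitive Graphs}\label{sec_vt}
Let $G$ be a vertex-transitive graph with at least one edge and write $\alpha=\alpha(G)$. Then $\chi_f=n/\alpha$, and the lower bound~(\ref{cdp_low}) exceeds $\alpha$ exactly when
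\[
\gamma<\gamma_0:=1-\frac\alpha n.
\]
We now determine when that bound is tight at $\gamma_0$.

The \emph{vector chromatic number} $\chi_v$ of $G$~\cite{kms} is the least $\kappa\ge2$ for which there are unit vectors $(\psi_u)_{u\in V}$ with $\langle\psi_u,\psi_{u'}\rangle\le-1/(\kappa-1)$ for all adjacent $u,u'$. We use two standard facts (see~\cite{grss,kms,lovasz}). First, $\chi_v\le\chi_f$. Second, $\chi_v$ is the maximum sum of entries of a positive semidefinite matrix that has trace one, has non-negative entries and vanishes on non-confusable pairs.

\begin{theorem}\label{thm_dich}
Let $G$ be a vertex-transitive graph with at least one edge.

\smallskip\noindent$(a)$ If $\chi_v=\chi_f$, then $\Lambda_\gamma(G)=\alpha$ for all $\gamma_0\le\gamma\le1$.

\smallskip\noindent$(b)$ If $\chi_v<\chi_f$, then $\Lambda_\gamma(G)>\alpha$ for some $\gamma>\gamma_0$.

\smallskip\noindent In particular, if $\Theta(G)=\alpha$, then $\gamma_P(G)\ge1-\alpha/n$, with equality if and only if $\chi_v=n/\alpha$.
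\end{theorem}

\head{Remark 6} For graphs that are also edge-transitive, part $(a)$ is contained in~\cite{cdp}. Part $(b)$ shows that whenever $\chi_v<\chi_f$, there are codes exponentially larger than those given by~(\ref{cdp_low}) for all $\gamma$ in a neighbourhood of $\gamma_0$.

\subsection*{Proof of Theorem~\ref{thm_dich}}
Part $(a)$ is a weighted form of Plotkin's double counting. For $(b)$ we choose the stable sets used in the second part of a codeword according to its first part, using the random hyperplanes of~\cite{gw}.

\medskip\noindent\emph{Proof of $(a)$}: Average an optimal matrix for $\chi_v$ over the automorphisms of $G$ and multiply by $n$. The result $M$ is positive semidefinite, has non-negative entries and vanishes on non-confusable pairs. It has unit diagonal and all row sums equal to $\chi_f$, and so $M\preceq\chi_fI$.

Let $\C$ be stable in $G(r,\gamma_0r)$ with indicator vector $g$. Put $W=g^TM^{\otimes r}g$, and note that $W\ge(\#\C)^2/\alpha^r$. We have
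\[
\sum_{x,y\in\C}M^{\otimes r}(x,y)\ag(x,y)=\sum_{i=1}^rg^T\left(M^{\otimes(i-1)}\otimes I\otimes M^{\otimes(r-i)}\right)g\ge\frac{r\alpha}n\,W.
\]
Distinct confusable codewords agree in fewer than $r\alpha/n$ positions, hence in at most $(r\alpha-1)/n$. As $M$ has no negative entries, the left side is at most $r\,\#\C+\frac{r\alpha-1}nW$. Thus $W\le nr\,\#\C$, and so $\#\C\le nr\alpha^r$. Consequently $\alpha\le\Lambda_\gamma(G)\le\Lambda_{\gamma_0}(G)\le\alpha$ for $\gamma\ge\gamma_0$.\qed

\medskip\noindent\emph{Proof of $(b)$}: Fix $\gamma_1$ with $1-1/\chi_v<\gamma_1<\gamma_0$. By the proof of Theorem~\ref{thm_gen}$(a)$, there is $\delta>0$ such that for every $s$ the graph $G(s,\gamma_1s)$ has a stable set $\C_1$ of size at least $\alpha^se^{\delta s}$. Take vectors $(\psi_u)$ attaining $\chi_v$, and for $x\in\C_1$ form the unit vector $U_x=s^{-1/2}(\psi_{x_1},\dots,\psi_{x_s})$. For distinct confusable $x,y\in\C_1$,
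\[
\langle U_x,U_y\rangle\le1-\frac{\gamma_1\chi_v}{\chi_v-1}=:-\beta<0.
\]
Let $\sigma_x$ be the sign of the inner product of $U_x$ with a standard Gaussian vector, the same for all $x$. Then $\E\sigma_x=0$, and for $x,y$ as above,
\[
\E\sigma_x\sigma_y=\tfrac2\pi\arcsin\langle U_x,U_y\rangle\le-\tfrac{2\beta}\pi.
\]

Let $\nu$ be the uniform distribution on the maximum stable sets of $G$. Under $\nu$, each vertex is covered with probability $1/\chi_f$. Fix a vertex $w$. Given the signs, choose maximum stable sets $\J_x$, $x\in\C_1$, independently, where $\J_x$ has density
\[
1+\sigma_x\left(\mathbf 1(w\in\J)-1/\chi_f\right)
\]
with respect to $\nu$. A vertex $u$ then lies in $\J_x$ with conditional probability $1/\chi_f+\sigma_xc_u$, where $c_u$ is the covariance of $\mathbf 1(u\in\J)$ and $\mathbf 1(w\in\J)$ under $\nu$. Note that $0<c_w<1/\chi_f$. For $x,y$ as above,
\begin{equation}\label{overlap}
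\frac{\E\,\#(\J_x\cap\J_y)}\alpha=\frac1{\chi_f}+\frac{\E\sigma_x\sigma_y}\alpha\sum_{u}c_u^2\le\frac1{\chi_f}-3\eta,
\qquad\text{where }\eta:=\frac{2\beta c_w^2}{3\pi\alpha}.
\end{equation}

Fix an integer $K\ge\max\left(\frac1\eta,\frac{\ln(2n)}{2\eta^2}\right)$. Repeat the whole experiment independently $Ks$ times, obtaining sets $\J_{x,i}$ for $1\le i\le Ks$. For $x\in\C_1$ and $z\in\prod_i\J_{x,i}$, call the word $(x,z)$ \emph{good} if, for every $y\in\C_1\setminus\{x\}$ confusable with $x$, fewer than $(1/\chi_f-2\eta)Ks$ indices satisfy $z_i\in\J_{y,i}$.

For fixed $x,y$ and a uniformly random $z\in\prod_i\J_{x,i}$, the events $\{z_i\in\J_{y,i}\}$ are independent and their probabilities are bounded by~(\ref{overlap}). By Hoeffding's inequality and a union bound over $y$, the word $(x,z)$ fails to be good with probability at most $n^se^{-2\eta^2Ks}\le1/2$. So some outcome has at least $\frac12\alpha^re^{\delta s}$ good words, where $r=(K+1)s$ is their length.

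If two distinct good words $(x,z)$ and $(y,z')$ are confusable, then $x\ne y$, because $\prod_i\J_{x,i}$ is stable. They therefore agree in fewer than
\[
s+(1/\chi_f-2\eta)Ks\le(1/\chi_f-\eta)\,r
\]
positions. Hence the good words form a stable set of $G(r,(\gamma_0+\eta)r)$. Letting $s\to\infty$ gives $\Lambda_{\gamma_0+\eta}(G)\ge\alpha e^{\delta/(K+1)}>\alpha$.

The last assertion of the theorem follows from $(a)$, $(b)$ and~(\ref{cdp_low}).\qed

\end{document}
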